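# The Price of Removing the Boundary: From Three-way to Two-way Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A class of three-way classifiers has an error dimension $e$ and an abstention dimension $a$. We ask how large the VC dimension of a binary class must be if it contains a consistent concept for each classifier. We prove that, in the worst case, no way of resolving the boundaries beats declaring all of them negative, up to a shift of $a$ by two. For $e,a\ge1$, the worst-case dimension is $(2+o(1))(e+a)$ if and only if one of $e,a$ is negligible compared with the other. In particular, allowing each classifier to abstain on a single instance can double the dimension required.**

## I. Introduction

In three-way decision [2], a classifier may accept an instance, reject it, or leave it in a boundary region. Campagner and Ciucci [1] model such classifiers as orthopairs [3] and measure a class $\mathcal O$ of them by two dimensions. The first, $EVC(\mathcal O)$, concerns the labels that are assigned. The second, $AVC(\mathcal O)$, concerns the boundaries.

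Their error analysis treats the maximally informative members of $\mathcal O$ as a binary class of dimension $EVC(\mathcal O)$. These members can still have boundaries, however, and to obtain a binary class one must choose a consistent concept for each of them. This suggests a question: *given the two dimensions, how small can the VC dimension of the chosen concepts be made?*

One might hope that well-chosen concepts hide most of the complexity of the boundaries. We show that in the worst case they hide essentially none of it. We then determine the sharp leading constant whenever one dimension dominates the other. For example, with $AVC=a$ the cost is $0$ if $EVC=0$, but about $2a$ if $EVC=1$. With $EVC=e$ the cost is $e$ if there are no boundaries, but about $2e$ if boundaries of one point are allowed.

Section II gives definitions, tools and earlier work. Section III states and proves the results, and Section IV lists what remains open.

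## II. Background

### A. Orthopairs and Their Dimensions

**Definition 1.** *An* orthopair *over $X$ is a pair $O=(P_O,N_O)$ of disjoint subsets of $X$. Its* support *is $P_O\cup N_O$, and its* boundary *$Bnd_O$ is the rest of $X$. A concept $h\subseteq X$ is* consistent *with $O$ if $P_O\subseteq h\subseteq X\setminus N_O$.*

**Definition 2** ([1])**.** *A class $\mathcal O$* fully shatters *$T\subseteq X$ if, for each $A\subseteq T$, some $O\in\mathcal O$ has $P_O\cap T=A$ and $Bnd_O\cap T=\emptyset$. The largest size of such a set is $EVC(\mathcal O)$. The VC dimension of the boundaries, or equivalently of the supports, is $AVC(\mathcal O)$.*

The *flip* $\overline{\mathcal O}=\{(N_O,P_O):O\in\mathcal O\}$ has the same two dimensions.

**Definition 3.** *A* disambiguation *[4] of $\mathcal O$ is a binary class containing a consistent concept for each $O\in\mathcal O$. The least VC dimension of a disambiguation is $DVC(\mathcal O)$. The* naive *disambiguation is $\mathcal O^+=\{P_O:O\in\mathcal O\}$.*

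### B. Combinatorial Tools and Earlier Work

Write $[m]=\{1,\dots,m\}$ and $\Phi_d(m)=\sum_{i\le d}\binom mi$. Call a hypergraph *sparse* if its vertex–edge incidence graph has no cycle of length at most $8$. A sparse hypergraph has the following properties.

- (S1) Two distinct edges share at most one vertex.
- (S2) If each pair among three distinct vertices lies in an edge, these three edges coincide.
- (S3) Two vertices are joined by at most one path of length at most $4$ in the incidence graph.

We use three classical results.

**Theorem 1.**

1. *(Sauer–Shelah [9].) A class of VC dimension at most $d$ has at most $\Phi_d(m)$ traces on $m$ points.*
2. *(Ramsey [10].) Given $k,q,\ell$, if $n$ is large enough, every $q$-colouring of the $k$-subsets of $[n]$ is constant on the $k$-subsets of some $\ell$-set.*
3. *(Erdős–Hajnal [11].) For all $k\ge2$ and $q\ge1$, there is a finite sparse $k$-uniform hypergraph in which every $q$-colouring of the vertices has a monochromatic edge.*

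Orthopairs are the partial concepts of Alon, Hanneke, Holzman and Moran [4], who constructed a class with $EVC=1$ and $DVC=\infty$. Pabbaraju [6] sharpened the graph construction behind that result. Cheung, Hatami, Hatami and Hosseini [5] obtained such a class with Littlestone dimension at most two. Littlestone dimension one was reached through Ramsey theory by Bourneuf, Kiladjian and Thomassé [7], whose work is the closest in method, and also in [8].

All these infinite examples necessarily have $AVC=\infty$, so they lie outside the setting of [1]. Indeed, the bound $DVC=O(EVC+AVC)$ follows from the standard count for intersections of VC classes [13], [14] (see also [4]). To our knowledge, the worst-case value of $DVC$ as a function of the two dimensions has not been studied. Our main construction adapts the partite method of Nešetřil and Rödl [12]. The new point is that it can be carried out while raising $AVC$ by at most two.

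## III. Removing the Boundary

We compare the best disambiguation with the naive one.

**Definition 4.** *Over all classes with $EVC(\mathcal O)\le e$ and $AVC(\mathcal O)\le a$, let*
$$f(e,a)=\sup DVC(\mathcal O),\qquad g(e,a)=\sup VC(\mathcal O^+).$$

Clearly $f\le g$. If $e=0$, no two orthopairs conflict, so one concept suffices and $f(0,a)=0$. If $a=0$, all boundaries coincide, so $f(e,0)=e$. Our main result covers the other cases.

**Theorem 2.** *Let $e,a\ge1$, $s=e+a$ and $t=\min\{e,a\}$. Then*
$$2s+\frac t{25}-O\big(\sqrt{s\ln s}\big)\le f(e,a)\le\min\Big\{5s,\ 2s+\sqrt{10st\ln(15s/t)}\Big\},\tag{1}$$
*where the implied constant is absolute. Moreover, if $a\ge3$,*
$$g(e,a-2)\le f(e,a)\le g(e,a).\tag{2}$$

Section III-A gives the upper bound. Sections III-B and III-C turn classes that are hard for the naive disambiguation into classes that are hard for every disambiguation. Section III-D constructs classes of the first kind, and Section III-E completes the proof.

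### A. The Upper Bound

**Lemma 1.** *The right-hand side of (1) is an upper bound on $g(e,a)$.*

*Proof.* Suppose $\mathcal O^+$ shatters an $m$-set $T$. Group the orthopairs by $Bnd_O\cap T$, obtaining at most $\Phi_a(m)$ groups. Within a group, the sets $P_O\cap T$ have VC dimension at most $e$. Hence
$$2^m\le\Phi_e(m)\Phi_a(m)\le\Phi_s(2m).$$
If $m\ge5s$, the last term is at most $2^{2mH(0.1)}<2^m$, where $H$ is the binary entropy. So $m<5s$.

Let $u=\max\{e,a\}$, and assume $m>2u$, since otherwise we are done. Hoeffding's inequality gives $\Phi_u(m)\le2^m\exp(-(m-2u)^2/(2m))$. Also $\Phi_t(m)\le(3m/t)^t$. Therefore
$$(m-2u)^2\le2mt\ln(3m/t)\le10st\ln(15s/t).\qquad\square$$

### B. Forcing the Naive Disambiguation

**Theorem 3.** *Let $\mathcal O$ be a class over $[m]$ with $EVC(\mathcal O)\le e$ and $AVC(\mathcal O)\le a$, where $e,a\ge1$. There is a class $\mathcal O'$ over a finite set, with $EVC(\mathcal O')\le e$ and $AVC(\mathcal O')\le a+2$, that has the following property. For every disambiguation of $\mathcal O'$, its traces on some copy of $[m]$ include either all members of $\mathcal O^+$ or all their complements.*

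We represent a class by a *table* with entries in $\{0,1,\bot\}$. Rows are orthopairs, possibly repeated, columns are instances, and $\bot$ marks the boundary. A *filling* replaces each $\bot$ by a bit. Every disambiguation contains all rows of some filling.

We first obtain the conclusion with no control of the dimensions, by a variant of the usual proof of the induced bipartite Ramsey theorem.

**Lemma 2.** *There is a finite table $B$ such that every filling admits a bit $b$ and distinct columns $j_1,\dots,j_m$ with the following property. For each $\rho\in\{0,1,\bot\}^m$, some row of $B$ reads $\rho$ on these columns, and its entries $\bot$ on them are all filled with $b$.*

*Proof.* The columns are $[n]$, for large $n$, and the rows are the $6m$-subsets $J\subseteq[n]$. On the elements of $J$, in increasing order, row $J$ reads the triple $(0,1,\bot)$ repeated $2m$ times. Elsewhere it reads $0$.

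A filling colours each $J$ by a word of $2m$ bits. By Ramsey's theorem, all $6m$-subsets of some set $U$ of size $(6m+1)(m+1)$ receive the same word. Select $m$ triples at which this word has the same bit $b$, and let $j_k$ be the $(6m+1)k$-th element of $U$.

There are at least $6m$ elements of $U$ before $j_1$, between consecutive $j_k$, and after $j_m$. So, given $\rho$, we can choose $J\subseteq U$ in which each $j_k$ falls in the $k$-th selected triple, at the position carrying $\rho_k$. □

A *picture* is a finite table whose rows are divided into parts $R_i$, indexed by the rows of $B$, and whose columns are divided into parts $C_j$, indexed by the columns of $B$. Each part has at least two elements, and every entry in $R_i\times C_j$ is either $B(i,j)$ or $\bot$.

A row *sees* a column if their entry is not $\bot$. For distinct columns $c,c'$, let $\Gamma(c,c')$ be the set of rows seeing both. Three columns form a *triangle* if, for each two of them, some row sees those two and not the third. A picture is *good* if it satisfies three conditions.

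- (G1) If $c,c'$ are in different parts, then $\Gamma(c,c')$ has at most one row in each part. As a class, it has $EVC\le e$ and $AVC\le a$.
- (G2) If $c,c'$ are in the same part, then $\Gamma(c,c')$ is contained in one part.
- (G3) No part contains a triangle.

**Lemma 3.** *A good picture has $EVC\le e$ and $AVC\le a+2$.*

*Proof.* Let $T$ be fully shattered, and let $c,c'\in T$ be distinct. Some row gives them opposite labels, so they are in different parts. All rows witnessing the shattering lie in $\Gamma(c,c')$, so $|T|\le e$ by (G1).

Now let the supports shatter $T$, with $|T|\ge3$. By (G3), $T$ contains columns $c,c'$ in different parts. The supports of $\Gamma(c,c')$ shatter $T\setminus\{c,c'\}$, so $|T|\le a+2$. □

**Lemma 4.** *Let $\Pi$ be a good picture, and let $B(i,j)=\bot$. There is a good picture $\Pi'$ such that, for every filling, some copy of $\Pi$ in $\Pi'$, respecting the parts, has its block $R_i\times C_j$ filled with a constant.*

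*Proof.* **Construction.** By Theorem 1, choose a sparse $|R_i|$-uniform hypergraph $\mathcal E$ on a set $R'$, for $q=2$. Then choose a sparse $|C_j|$-uniform hypergraph $\mathcal F$ on a set $C'$, for $q=2^{|R'|}$. Fix one bijection $E\to R_i$ for each $E\in\mathcal E$, and one bijection $F\to C_j$ for each $F\in\mathcal F$.

For each pair $(E,F)$, make a copy $\Pi_{E,F}$ of $\Pi$ in which $E$ and $F$ stand for $R_i$ and $C_j$ through these bijections. Its other rows and columns are new, and we call them *private*. Each row or column of a copy has an *original* in $\Pi$.

Let $\Pi'$ be the union of the copies, with $\bot$ in all remaining cells. Copies share cells only in $R'\times C'$, where every entry is $\bot$, so this is well defined. The sets $R'$ and $C'$ are the new parts of index $i$ and $j$. Private rows and columns inherit their parts.

Given a filling, colour each $c\in C'$ by its vector of entries on $R'$. Some $F$ is monochromatic. Its common vector is a $2$-colouring of $R'$, under which some $E$ is monochromatic. Then $\Pi_{E,F}$ is the required copy.

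**Pairs of columns.** A private column is seen only by rows of its copy. A private row sees only columns of its copy. A column of $C'$ is seen only by private rows. Hence, if $\Gamma(c,c')\ne\emptyset$, one of three cases occurs.

- (a) Both columns lie in one copy, and at least one is private. Then $\Gamma(c,c')$ lies in that copy.
- (b) Both lie in $C'$. Then they lie in a unique $F$. Each row of $\Gamma(c,c')$ is private to some $\Pi_{E,F}$, and its original sees the originals of $c,c'$.
- (c) They are private to different copies $\Pi_{E,F}$ and $\Pi_{E',F'}$. Then $\Gamma(c,c')\subseteq E\cap E'$.

**Condition (G2).** It is inherited from $\Pi$ in cases (a) and (b). In case (c), $\Gamma(c,c')\subseteq R'$.

**Condition (G1).** Case (b) does not arise. In case (c), two rows in $\Gamma(c,c')$ would force $E=E'$ by (S1). Two rows of $R_i$ would then see the originals of both $c$ and $c'$, contradicting (G1) for $\Pi$. Thus $|\Gamma(c,c')|=1$.

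In case (a), having at most one row in each part is inherited. In particular, at most one row of $\Gamma(c,c')$ is not private. So a column outside the copy is seen by at most one row of $\Gamma(c,c')$. If a set of two or more columns is shattered by these rows, fully or by supports, each of its columns is seen by at least two of them. Such a set therefore lies inside the copy. Since $e,a\ge1$, both dimension bounds are inherited.

**Condition (G3).** Suppose $c_1,c_2,c_3$ form a triangle in one part, witnessed by rows $r_{12},r_{13},r_{23}$. These rows are distinct. We find a triangle in one part of $\Pi$.

If the part is $C'$, then (b) and (S2) show that the copies containing the three rows use the same $F$. Passing to originals gives a triangle.

Otherwise, each $c_k$ is private to a copy $\Pi_{E_k,F_k}$. If the three copies coincide, we are done. For the other cases, observe that a row of $E$ sees a private column of $\Pi_{E,F}$ exactly when their originals do, and that the original of the row does not depend on $F$.

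If the copies are all different, then $r_{kl}\in E_k\cap E_l$. Applying (S2) to the three rows gives $E_1=E_2=E_3$. By the observation, the originals form a triangle.

Finally, suppose $c_1,c_2$ lie in one copy and $c_3$ in another. Then $r_{13},r_{23}\in E_1\cap E_3$, so $E_1=E_3$. Denote originals by bars. By the observation, $\bar r_{13}$ and $\bar r_{23}$ keep their patterns on $\bar c_1,\bar c_2,\bar c_3$, which are therefore distinct. The row $r_{12}$ lies in the copy of $c_1,c_2$, so $\bar r_{12}$ sees $\bar c_1$ and $\bar c_2$.

It remains to check that $\bar r_{12}$ does not see $\bar c_3$. If $r_{12}\in E_1$, this follows from the observation. If $r_{12}$ is private, then $\bar r_{12}\notin R_i$. But $\Gamma(\bar c_1,\bar c_3)$ contains $\bar r_{13}\in R_i$, so it lies within $R_i$ by (G2). □

*Proof of Theorem 3.* For every embedding of the table of $\mathcal O$ or of $\overline{\mathcal O}$ as a submatrix of $B$, take a separate copy of that table. Assign each row and column to the part indexed by its image, and put $\bot$ between different copies. Add to each part two rows or columns consisting only of $\bot$.

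The resulting picture $\Pi_0$ is good. Indeed, columns in the same part are seen by no common row, and each $\Gamma(c,c')$ lies in one copy of $\mathcal O$ or $\overline{\mathcal O}$.

Apply Lemma 4 successively to all cells with $B(i,j)=\bot$, and let $\mathcal O'$ be the class of rows of the last picture. Lemma 3 bounds its dimensions.

Given a filling, go back through these steps, choosing nested copies. We reach a copy of $\Pi_0$ in which every block $R_i\times C_j$ with $B(i,j)=\bot$ is constant. These constants define a filling of $B$, to which we apply Lemma 2.

If $b=0$, we get an embedding of $\mathcal O$ whose boundary cells are all filled with $0$. The corresponding copy in $\Pi_0$ is then filled as $\mathcal O^+$. If $b=1$, use $\overline{\mathcal O}$ instead. Its copy is filled as the family of sets $N_O\cup Bnd_O=[m]\setminus P_O$. □

### C. Boundaries of One Point

Theorem 3 does not reach $a\in\{1,2\}$. For these values we use a different construction, which loses two in $EVC$ and keeps every boundary to at most one point.

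**Theorem 4.** *Let $m\ge2$, and let $\mathcal O=\{(A,N_A):A\subseteq[m]\}$ have all boundaries of size at most one. There is a class $\mathcal O'$ over a finite set, also with all boundaries of size at most one, such that $EVC(\mathcal O')\le EVC(\mathcal O)+2$ and $DVC(\mathcal O')\ge m$.*

*Proof.* **Construction.** Let $\Lambda$ be the family of sets $A$ for which $(A,N_A)$ has a boundary point, and call that point $\beta(A)$. We use the $K=|\Lambda|+1$ *tags* in $\Lambda\cup\{*\}$.

Take the $Km$-uniform hypergraph of Theorem 1 for $q=K$. Its vertices are the instances. Split each edge into $K$ *blocks* of size $m$, one with each tag. Identify each block $S$ with $[m]$, and denote images in $S$ by a superscript $S$.

The blocks form a sparse hypergraph. Indeed, intersecting blocks come from different edges, so a short cycle would give a short closed walk without backtracking in the original incidence graph.

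The class $\mathcal O'$ has members of two kinds. In both, all instances not mentioned are negative.

1. For each block $S$ and each $A\notin\Lambda$, include an orthopair with empty boundary. Its positive set is $N_A^S$ if $S$ has tag $*$, and $A^S$ otherwise.
2. Suppose $S$ has tag $A'\in\Lambda$, $S'$ has tag $*$, and $A\in\Lambda$ satisfies $\beta(A)^S=\beta(A')^{S'}=c$. Include the orthopair with boundary $\{c\}$ and positive set $A^S\cup N_{A'}^{S'}$.

We say that these orthopairs are *built on* $S$, or on $S$ and $S'$, respectively. For the second kind, $S\cap S'=\{c\}$ by (S1). Thus an orthopair built on a block restricts there to a member of $\overline{\mathcal O}$ if the tag is $*$, and to a member of $\mathcal O$ otherwise.

**Error dimension.** Let $T$ be fully shattered, with $|T|\ge2$. For distinct $u,v\in T$, the orthopairs positive on both fully shatter $T\setminus\{u,v\}$. Each such orthopair gives a path of length at most $4$ from $u$ to $v$ through blocks on which it is built.

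If $T$ lies in one block, then by (S3) all these orthopairs are built on that block. Hence $|T|-2\le EVC(\mathcal O)$.

Otherwise, an orthopair positive on all of $T$ is of the second kind, built on some $S,S'$. Choose $u\in T\cap S$ and $v\in T\cap S'$. By (S3), all orthopairs positive on $u,v$ are built on the same $S,S'$. They agree on $S'$, because the tag of $S$ determines their restriction there. So $T\setminus\{u,v\}\subseteq S$, and again $|T|-2\le EVC(\mathcal O)$.

**Disambiguations.** Suppose a disambiguation $\mathcal H$ shatters no block. For each block $S$, choose a subset of $S$ that is not a trace of $\mathcal H$. Write it as $S\setminus A(S)^S$ if $S$ has tag $*$, and as $A(S)^S$ otherwise. The orthopairs of the first kind force $A(S)\in\Lambda$. Say that $S$ *points to* the vertex $\beta(A(S))^S$.

Some vertex $c$ is pointed to by blocks of all $K$ tags. If not, colour each vertex with a tag none of whose blocks points to it. In a monochromatic edge, the block tagged with that colour would point to a vertex of that colour, a contradiction.

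Take a block $S'$ with tag $*$ pointing to $c$, and put $A'=A(S')$. Take a block $S$ with tag $A'$ pointing to $c$, and put $A=A(S)$. These data define an orthopair of the second kind. Let $h\in\mathcal H$ be consistent with it. If $c\notin h$, then $h\cap S=A^S$. If $c\in h$, then $h\cap S'=S'\setminus(A')^{S'}$. Both traces were chosen to be missing, a contradiction. □

### D. Classes That Are Hard for the Naive Disambiguation

We construct a rule that selects one of $m$ coordinates, in such a way that any slight majority of the coordinates can force the selection of one of its own members. Put $k_m=\lfloor m/2+2\sqrt{m\ln m}\rfloor+4$.

**Lemma 5.** *For $m\ge2$ there is a map $\nu:2^{[m]}\to[m]$ with the following property. For every $T\subseteq[m]$ with $|T|>k_m$, there are $j\in T$ and $Z\subseteq T\setminus\{j\}$ such that $\nu(A)=j$ whenever $|(A\cap T)\triangle Z|\le1$.*

*Proof.* Choose independent uniform subsets $Z_1,\dots,Z_m$ of $[m]$. Let $\nu(A)$ be an index $j$ minimizing $|A\triangle Z_j|$.

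Fix $T$ with $|T|>k_m$. For $j\ne k$, put $\Delta=Z_j\triangle Z_k$, and call $\{j,k\}$ *bad* if
$$|\Delta\cap T|-|\Delta\setminus T|\le4.$$
The left side is a sum of $m$ independent variables with ranges of length one. Its mean is $|T|-m/2\ge4+2\sqrt{m\ln m}$. By Hoeffding's inequality, a pair is bad with probability at most $m^{-8}$.

If every $j\in T$ belongs to a bad pair, the graph of bad pairs contains a forest with $\ell=\lceil m/4\rceil$ edges. Along the edges of a fixed forest, the sets $Z_j\triangle Z_k$ are independent. So the probability that this happens for some $T$ is at most
$$2^m(m^2m^{-8})^\ell\le2^mm^{-3m/2}<1.$$

Fix an outcome for which it happens for no $T$. Given $T$, choose $j\in T$ in no bad pair, and let $Z=(Z_j\cap T)\setminus\{j\}$. A set $A$ as in the statement differs from $Z_j$ on at most two points of $T$. Hence, for every $k\ne j$,
$$|A\triangle Z_k|-|A\triangle Z_j|\ge|\Delta\cap T|-4-|\Delta\setminus T|>0.\qquad\square$$

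**Lemma 6.** *For $m\ge2$ there are classes $\mathcal U,\mathcal V$ over $[m]$, each having every subset as the positive set of exactly one member, such that:*

1. *$EVC(\mathcal U)\le1$ and $AVC(\mathcal U)\le k_m$;*
2. *$EVC(\mathcal V)\le k_m$, and all boundaries in $\mathcal V$ have size at most one.*

*Consequently, $g(1,k)$ and $g(k,1)$ are at least $2k-O(\sqrt{k\ln(2k)})$.*

*Proof.* Put $L(A)=\{\nu(A)\}\setminus A$, and define
$$\mathcal U=\{(A,L(A)):A\subseteq[m]\},\qquad\mathcal V=\{(A,[m]\setminus(A\cup L(A))):A\subseteq[m]\}.$$
Negative sets in $\mathcal U$ and boundaries in $\mathcal V$ have size at most one. So $EVC(\mathcal U)\le1$ and $AVC(\mathcal V)\le1$.

Let $|T|>k_m$, and take $j,Z$ from Lemma 5. If a support $A\cup\{\nu(A)\}$ of $\mathcal U$ had trace $Z$ on $T$, the lemma would give $\nu(A)=j$. Then $j\in Z$, a contradiction. In $\mathcal V$, the equality $A\cap T=Z$ forces the boundary to be $\{j\}\subseteq T$, so $T$ is not fully shattered.

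For the last assertion, take the largest $m$ with $k_m\le k$. □

When the two dimensions are comparable, a random covering code gives a constant larger than $2$. We do not optimize the gain.

**Lemma 7.** *$g(k,k)\ge4.04k-O(1)$.*

*Proof.* Let $m$ be large. For each integer $n$ with $0.24m<n<0.76m$, draw $\lceil\exp(0.0017m)\rceil$ uniform $n$-subsets of $[m]$, all independently. Let $\mathcal W$ consist of these sets together with $\emptyset$ and $[m]$. We claim that, with probability tending to one:

- (i) for every $A\subseteq[m]$, some $W_A\in\mathcal W$ has $|A\setminus W_A|\le0.24m$ and $|W_A\setminus A|\le0.24m$;
- (ii) every set of size $\lceil0.007m\rceil$ is disjoint from at most $10^4$ members of $\mathcal W$.

For (i), write $|A|=pm$. Unless $0.24<p<0.76$, either $\emptyset$ or $[m]$ works. In that range, put $v=p(1-p)$ and $b=\min\{0.24,v\}$. By Stirling's formula, a uniform $pm$-set $W$ has $|A\setminus W|=|W\setminus A|=\lfloor bm\rfloor$ with probability $\exp(-mI+O(\ln m))$. Here $I$ is the Kullback–Leibler divergence of $(p-b,b,b,1-p-b)$ from $(p^2,v,v,(1-p)^2)$. Bounding it by the $\chi^2$ divergence gives
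$$I\le(1-b/v)^2\le(1-0.96)^2=0.0016.$$
The failure probability for $A$ is therefore doubly exponentially small, and a union bound proves (i).

For (ii), each drawn set misses a fixed set of that size with probability at most $0.76^{0.007m}\le\exp(-0.0019m)$. The expected number that miss it is some $\mu\le\exp(-0.0001m)$. At least $10^4$ do so with probability at most $\mu^{10^4}\le\exp(-m)$. A union bound over at most $2^m$ sets proves (ii).

Now let $\mathcal O=\{(A,W_A\setminus A):A\subseteq[m]\}$. Then $VC(\mathcal O^+)=m$. All negative sets have size at most $0.24m$, so $EVC(\mathcal O)\le0.24m$.

Suppose the supports $A\cup W_A$ shatter $T$, with $|T|\ge0.007m$. Choose $\lceil0.007m\rceil$ points of $T$. By (ii), adding at most $10^4$ further points gives a set $Z\subseteq T$ that meets every member of $\mathcal W$ meeting $T$. Some support $A\cup W_A$ has trace $T\setminus Z$. Then $W_A$ misses $Z$, hence misses $T$, and so $|T\setminus Z|\le0.24m$ by (i). Thus $AVC(\mathcal O)\le0.247m+O(1)$. Since $1/0.247>4.04$, the lemma follows. □

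### E. Proof of the Main Result

*Proof of Theorem 2.* Lemma 1 gives the upper bound in (1). For (2), take a class attaining $g(e,a-2)$ and restrict it to a largest set shattered by its positive sets. Restriction increases neither dimension, so Theorem 3 gives $f(e,a)\ge g(e,a-2)$.

Given two classes over disjoint sets, form all orthopairs $(P\cup P',N\cup N')$, with one constituent from each class. Each of $EVC$, $AVC$ and the VC dimension of the positive sets adds under this operation. Hence
$$g(e+e',a+a')\ge g(e,a)+g(e',a').\tag{3}$$
One of $e-t+1$ and $a-t+1$ equals $1$, and the other equals $s-2t+1$. So Lemmas 6 and 7 give
$$\begin{aligned}g(e,a)&\ge g(t-1,t-1)+g(e-t+1,a-t+1)\\&\ge4.04t+2(s-2t)-O(\sqrt{s\ln s})\\&=2s+t/25-O(\sqrt{s\ln s}).\end{aligned}$$
For $a\ge3$, apply this estimate to $(e,a-2)$ and use (2).

For $a\in\{1,2\}$, we may assume that $e$ is large. Apply Theorem 4 to $\mathcal V$, taking the largest $m$ with $k_m\le e-2$. This gives $f(e,a)\ge f(e,1)\ge2e-O(\sqrt{e\ln e})$, which implies the lower bound in (1). □

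**Corollary 1.** *Let $e,a\ge1$.*

1. *Along any sequence with $e+a\to\infty$, the ratio $f(e,a)/(e+a)$ tends to $2$ if and only if $\min\{e,a\}/\max\{e,a\}\to0$.*
2. *Both $f(1,k)$ and $f(k,1)$ equal $2k+O(\sqrt{k\ln k})$. The second estimate holds even for classes whose boundaries have at most one point.*
3. *As $n\to\infty$, the quantities $f(ne,na)/n$ and $g(ne,na)/n$ converge to the same limit.*

*Proof.* The first two statements follow from (1) and the last paragraph of its proof. For the third, $g(ne,na)/n$ converges by (3), Lemma 1 and Fekete's lemma. For $n\ge3$, monotonicity and (2) give
$$g((n-2)e,(n-2)a)\le f(ne,na)\le g(ne,na).\qquad\square$$

## IV. Conclusion

The abstention dimension of [1] measures how a class abstains, yet it also governs the cost of removing abstention altogether. In the worst case, that cost is essentially the cost of the naive disambiguation, and it is asymptotically twice the larger dimension when the smaller one is negligible. Three questions remain open.

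- For comparable dimensions we have not found the leading constant. Our bounds place $\lim f(k,k)/(2k)$ between $2.02$ and $5$. By Corollary 1, it suffices to determine this limit for the naive disambiguation.
- What are the second-order terms of $f(1,k)$ and $f(k,1)$?
- The instance spaces produced by Theorem 3 are enormous. Can the factor $2$ in $f(1,k)$ be approached with $2^{O(k)}$ instances?
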